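# Edge of Stability Prevents Overfitting in Two-Layer Networks for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are widely believed to keep neural networks from memorizing noise. Existing explanations assume that training reaches a flat solution, and under logistic loss even this is not enough, because interpolating networks can be arbitrarily flat. We derive the effect from the training dynamics. We study two-layer ReLU and leaky ReLU networks of any width on $N$ noisily labeled datapoints, with both layers trained at a constant learning rate $\eta$. There is no weight decay or early stopping, and each batch may contain all but one datapoint. We prove that the squared weight norm stays below $N^{o(1)}/\eta$ for superpolynomially many steps. Training and test loss therefore differ by at most $N^{o(1)}/(\eta\sqrt N)$ at every one of these steps. If the label noise exceeds $1/4$, which includes random labels, no assumption on the trajectory is needed, and the constant $1/4$ is optimal for our norm bound. At any positive noise level, the bounds hold as long as a moving average of the training loss stays bounded. The proof shows that two nearby datapoints with opposite labels destabilize every network whose weights are too large, and that the resulting loss spikes shrink the weights.

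## 1 Introduction

Neural networks are often large enough to fit random labels (Zhang et al., 2017). Their size need not hurt generalization if their weights stay small, as a classical bound shows (Neyshabur et al., 2015; Bach, 2017).

**Lemma 1.1.** *Let $\varphi$ be 1-Lipschitz, $\rho>0$ and $u\ge1$. Draw $n$ independent examples with $\|x\|\le1$. With probability at least $1-e^{-u}$, for every two-layer (leaky) ReLU network $f_\theta$ of any width with $\|\theta\|^2\le\rho$, the sample and population means of $\varphi(yf_\theta(x))$ differ by at most $C\rho\sqrt{u/n}$. Here $C$ is an absolute constant.*

To use the lemma, one needs a reason for the weights to stay small. Logistic loss offers none: on data that the network can separate, its infimum is approached only as the weights diverge.

A candidate reason is the Edge of Stability (Cohen et al., 2021), where oscillations hold the top Hessian eigenvalue, or sharpness, near $2/\eta$. The recent study *Understanding Edge of Stability in Rank-1 Linear Models for Binary Classification* (2026), which we call the rank-1 study, traces these oscillations to two nearby datapoints $x_1,x_2$ with opposite labels. The separating direction $x_1-x_2$ is learned slowly, while the direction $x_1+x_2$ becomes unstable and repeatedly shrinks the output layer. Its simulations suggest that this continues forever as the margin tends to zero.

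A large sample with noisy labels contains such pairs everywhere. We ask whether the same mechanism can stop a nonlinear network from fitting the noise.

### 1.1 Our Contributions

We prove that it can (Theorem 4.3). Fix a data distribution and a small $\delta>0$, and let $\eta$ lie between about $N^{-1/2+2\delta}$ and an explicit constant. Train a network of any width by gradient descent, omitting one random datapoint at each step. Then, with high probability,

$$\|\theta_t\|^2\le \frac{3N^\delta}{\eta}\qquad\text{and}\qquad|\text{training loss}-\text{test loss}|\le\frac{N^{3\delta/2}}{\eta\sqrt N}$$

for about $\exp(N^{\delta/4})$ steps. This holds unconditionally when the noise exceeds $1/4$. At any positive noise level, it holds until a moving average of the training loss exceeds a prescribed constant. The theorem also covers smaller batches.

In particular, the number of random labels that can be fitted within this time is at most $\eta^{-2-o(1)}$, whatever the width. To our knowledge, this is the first proof that the learning rate alone prevents overfitting in fully connected networks of arbitrary width, without assuming convergence or flatness.

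We also show that a lower bound on $\eta$ is necessary (Proposition 5.1), and that the unconditional norm bound fails at every noise level below $1/4$ (Proposition 5.2).

## 2 Related Work

We begin with general mechanisms. Damian et al. (2023) and Cohen et al. (2025) describe how oscillations reduce sharpness, using local expansions and hypotheses on the trajectory. For squared loss, Lewkowycz et al. (2020) and Meltzer & Liu (2023) show that a large excursion, or catapult, shrinks the tangent kernel or the weight norm. Lemma 4.2 is a version of that idea for logistic loss with noisy labels.

For two-layer networks with squared loss, flatness controls complexity and generalization (Mulayoff et al., 2021; Wu & Su, 2023; Qiao et al., 2024; Liang et al., 2025). These bounds apply to flat parameters and do not show that training stays among them. Trajectory-based bounds use stability or early stopping, and degrade with training time on noisy data (Hardt et al., 2016; Richards & Kuzborskij, 2021; Ji et al., 2021). Li et al. (2019) prove a benefit of large learning rates on a specific distribution, using injected noise and weight decay.

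For logistic loss, large steps are known to be compatible with fitting separable data (Wu et al., 2023; 2024; Cai et al., 2024; Tarmoun et al., 2026). Nguyen et al. (2026) analyze whole trajectories of a minimal ReLU classifier.

The closest work is that of Qiao & Wang (2025), on univariate ReLU networks. They construct arbitrarily flat interpolating networks, and observe that constant-step training does not reach them when the sample is large. Their positive results assume a bound on the weight norm or a weak form of generalization. We prove such a norm bound, in any dimension, for the networks and distributions of Section 3.

Our comparison of two coupled runs is modeled on the saddle-escape argument of Jin et al. (2017). Here the Hessian may change completely between steps, and the gradient is discontinuous.

## 3 Preliminaries and Notation

This section specifies the network, the data, and the quantities used in the analysis.

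### 3.1 Two-Layer Model

Let $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. Set $\sigma'(z)=1$ for $z>0$ and $\sigma'(z)=\alpha$ otherwise. For $\theta=(a_j,w_j)_{j\le m}$ with $a_j\in\mathbb R$, $w_j\in\mathbb R^d$ and $d\ge2$, the network and its parameter gradient are

$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j^Tx),\qquad J_\theta(x)=\big(\sigma(w_j^Tx),\ a_j\sigma'(w_j^Tx)x\big)_{j\le m}.$$

We write $W=(w_j)_j$, and all norms are Euclidean. For $\|x\|\le1$,

$$|f_\theta(x)|\le\tfrac12\|\theta\|^2,\qquad\|J_\theta(x)\|\le\|\theta\|,\qquad\langle J_\theta(x),\theta\rangle=2f_\theta(x).\tag{1}$$

The training loss $\hat L$ and the test loss $L$ are the sample and population means of $\log(1+e^{-yf_\theta(x)})$. With $s(z)=1/(1+e^{-z})$, the residual is

$$r_\theta(x,y)=-y\,s(-yf_\theta(x))=s(f_\theta(x))-\mathbf 1\{y=1\}.$$

We write $\mathbb E$ for the population mean, and $\mathbb E_B$ and $\mathbb P_B$ for means and frequencies over a sample $B$. Training follows

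$$\theta_{t+1}=\theta_t-\eta\,\mathbb E_{B_t}[r_{\theta_t}J_{\theta_t}],\tag{2}$$

where the $B_t$ are independent, uniformly random subsets of the training set of size $b\le N-1$.

Call $\theta$ *admissible* if $|a_j|\le\|w_j\|$ for all $j$. Balanced layers and a zero output layer are both admissible. The following invariance is known in closely related forms (e.g., Glasgow, 2024).

**Claim 3.1.** *If $\eta\le1$ and $\theta_0$ is admissible, then every $\theta_t$ is admissible.*

The initialization may depend on the training set, but not on the batches. A mean-field network, with output factor $1/m$ and learning rate $m\eta$, becomes (2) after its weights are divided by $\sqrt m$. It then has $\|\theta_0\|^2=O(1)$ at every width.

### 3.2 Data Setup

The training set consists of $N$ independent draws from a distribution $P$ with $\|x\|\le1$ and $y=\pm1$. We assume that, for some $D\ge1$, $\kappa>0$ and $\epsilon\in(0,1/2]$:

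- **(A1)** $P(|w^Tx|\le u\|w\|)\le Du$ for all $w\ne0$ and $u\ge0$.
- **(A2)** $\mathbb E\,\sigma(w^Tx)^2\ge\kappa^2\|w\|^2$ for all $w$.
- **(A3)** $\epsilon\le P(y=1\mid x)\le1-\epsilon$.

For leaky ReLU, (A2) follows from (A1). This covers networks with biases: take $x=(z,1)/\sqrt2$, where $z$ has any bounded density on the unit ball. For ReLU, (A2) holds when the origin is interior to the convex hull of the input support, as it is for uniform inputs on a sphere. No smoothness of $P(y=1\mid x)$ is required.

### 3.3 Definitions

Fix $\delta\in(0,1/4)$. Except in Proposition 5.1, we assume

$$b^{-1/2+2\delta}\le\eta\le\frac{\epsilon}{3D},\tag{3}$$

and we set

$$R=b^\delta/\eta,\qquad \ell=\lceil b^{\delta/2}\rceil,\qquad T=\exp(b^{\delta/4}).$$

The phrase "large $b$" and the symbols $O$ and $o$ refer to $b\to\infty$. They may depend on $P$, $\alpha$, $\delta$ and a loss level $M$. They are uniform in $N$, $m$, $\eta$ and the weights.

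**Definition 1** (Error Mass). With $z_\pm=\max(\pm z,0)$, let $\Phi(\theta)=\mathbb E\,(yf_\theta(x))_-$.

The error mass is within $\log2$ of the test loss. By (A3),

$$\mathbb E(yf_\theta)_+\le\tfrac{1-\epsilon}{\epsilon}\Phi(\theta),\qquad\mathbb E|f_\theta|\le\Phi(\theta)/\epsilon.\tag{4}$$

**Definition 2** (Divergence Time). Let $\tau_M$ be the first $t$ with $\sum_{u=\max(0,t-\ell+1)}^{t}\hat L(\theta_u)>M\ell$, or $\infty$ if there is none.

Thus individual loss spikes far above $M$ may occur before $\tau_M$.

Fix a finite measurable partition of the unit ball into cells of diameter at most $\kappa/4$. Let $\pi_0$ be the least positive mass of a cell. For a constant $C_0$, put $\beta=C_0\sqrt{\ell/b}$ and $\zeta=C_0\ell/b$. By (3), $\beta R=o(1)$ and $\zeta\eta R=o(1)$.

**Definition 3** (Regular Sample). A sample $B$ is *regular* if, for all widths and all $\theta$, $v$, $w\ne0$ and $u\ge0$:

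- **(R1)** $|(\mathbb E_B-\mathbb E)(yf_\theta)_\pm|\le\beta\|\theta\|^2$.
- **(R2)** $|(\mathbb E_B-\mathbb E)\langle J_\theta,v\rangle^2|\le\beta\|\theta\|^2\|v\|^2$.
- **(R3)** $\mathbb P_B(|w^Tx|\le u\|w\|)\le2Du+\zeta$.
- **(R4)** $\mathbb P_B(x\in U,\ y=y_0)\ge\pi_0\epsilon/2$ for each cell $U$ of positive mass and each label $y_0$.

The training set is *good* if it is regular and a random batch from it is regular with probability at least $1-e^{-\ell/2}$.

**Claim 3.2.** *For a suitable $C_0$ and large $b$, the training set is good with probability at least $1-2e^{-\ell/2}$.*

Both claims are proved in Appendix A.2.

## 4 Analysis of Gradient Descent Dynamics

We show that the iterates cannot cross the shell $R\le\|\theta\|^2\le3R$. Loss spikes are unavoidable inside it, and they push the weights back toward the origin.

### 4.1 Two Datapoints Trigger a Spike

Consider two runs whose first batches differ by the exchange of two nearby datapoints with opposite labels. After one step, the runs differ by a positive combination of $J_\theta(x_1)$ and $J_\theta(x_2)$. This is the nonlinear counterpart of the direction $x_1+x_2$ in the rank-1 study.

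While both losses stay bounded, label noise forces most outputs to stay bounded, so the logistic loss keeps its curvature. The difference between the runs then grows by a factor of order $\eta\|\theta\|^2$ per step. This cannot continue for long, so one of the runs has a spike.

**Lemma 4.1.** *Let $k=\lceil1/\delta\rceil+1$ and $p_0=\pi_0^2\epsilon^2/20$. Fix $M>0$, let $b$ be large, and fix a good training set. If $\theta_0$ is admissible and $R\le\|\theta_0\|^2\le3R$, then*

$$\Pr\Big[\max_{0\le t\le k}\Phi(\theta_t)>M\Big]\ge p_0 .$$

Neither $k$ nor $p_0$ depends on $M$. The average loss in the shell therefore exceeds any constant.

**Corollary 4.1.1.** *Fix $M>0$ and let $\theta_0$ be admissible. There is a constant $c>0$ such that, for large $b$, the following holds with probability at least $1-e^{-c\ell}$. The training set and all batches up to time $T$ are regular, and any $\ell$ consecutive iterates up to time $T$ that lie in the shell have average error mass at least $M$.*

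### 4.2 Spikes Shrink the Weights

A step changes $\|\theta\|^2$ by a linear term, which is negative when the loss is large, and by a positive quadratic term. The quadratic term can be charged to the losses before and after the step.

**Lemma 4.2.** *Let $\theta$ be admissible with $\|\theta\|^2=O(R)$, and let $\theta'=\theta-\eta g$ be a step of (2) on a regular batch. Put $\chi=(1-3D\eta)^{-1}\le2$. For large $b$,*

$$\eta\|g\|^2\le\chi\Big(\Phi(\theta)+\tfrac{1-\epsilon}{\epsilon}\Phi(\theta')+1\Big),\tag{5}$$

$$\|\theta'\|^2\le\|\theta\|^2-4\eta\big(\Phi(\theta)-1\big)+\eta^2\|g\|^2.\tag{6}$$

Summed over time, each unit of error mass removes $4\eta$ from the squared norm and adds about $\eta/\epsilon$. This is the source of the threshold $1/4$.

### 4.3 The Main Theorem

**Theorem 4.3** (No Overfitting at a Constant Learning Rate)**.** *Assume (A1)–(A3), and fix $\delta\in(0,1/4)$ and $M>0$. There is $b_0=b_0(P,\alpha,\delta,M)$ with the following property. Let $b_0\le b\le N-1$ and let $\eta$ satisfy (3). Take any width and any admissible $\theta_0$ with $\|\theta_0\|^2\le b^\delta/\eta$. With probability at least $1-1/T$,*

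$$\|\theta_t\|^2\le\frac{3b^\delta}{\eta}\qquad\text{and}\qquad|\hat L(\theta_t)-L(\theta_t)|\le\frac{b^{3\delta/2}}{\eta\sqrt N}\tag{7}$$

*hold*

1. *for all $t\le T$, if $\epsilon>1/4$ and $\eta\le(\epsilon-1/4)/(3D)$;*
2. *for all $t\le\min(T,\tau_M)$, for every $\epsilon>0$.*

By (3), the second bound in (7) is at most $b^{-\delta/2}$. So the training loss never falls noticeably below the Bayes-optimal test loss. Wherever the Hessian exists, the sharpness is at most $\|\theta_t\|^2/4+1$, so it exceeds the stability threshold by a factor of at most $b^\delta$.

Random labels have $\epsilon=1/2$ and $L\ge\log2$, which gives the following.

**Corollary 4.3.1** (Random Labels)**.** *In the setting of Theorem 4.3, let the labels be independent fair signs and let $\eta\le1/(12D)$. With probability at least $1-1/T$, we have $\hat L(\theta_t)\ge\log2-b^{-\delta/2}$ for all $t\le T$.*

With $b=N-1$, this applies once $N-1\ge\max\{b_0,\eta^{-2/(1-4\delta)}\}$. The proofs for this section are in Appendices A.1 and A.2.

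## 5 Differences Between Training Regimes

Three comparisons show what the effect depends on.

**Small Learning Rates.** The restriction on the initialization and the sampling noise do not by themselves prevent overfitting. A standard lazy-training argument (Ji & Telgarsky, 2020) gives the following.

**Proposition 5.1.** *Assume (A1), and let $\eta\le N^{-20}$ and $1\le b\le N$. There is an admissible $\theta_0$ of width $3N$, independent of the labels, with $f_{\theta_0}=0$ and $\|\theta_0\|^2\le1/\eta$, such that $\min_{t\le N^{16}}\hat L(\theta_t)\le N^{-1/2}$ with probability tending to 1 as $N\to\infty$.*

**Low Label Noise.** Below noise $1/4$, a period-two oscillation can increase the norm. The divergence time therefore cannot be removed from the norm bound in part 2 of Theorem 4.3.

**Proposition 5.2.** *Let $\alpha=0$, $d=2$ and $0<\epsilon<1/4$. There are $D$ and $\kappa$ such that the following holds for arbitrarily small values of $\eta$. For some $P$ satisfying (A1)–(A3), some admissible $\theta_0$ with $\|\theta_0\|^2=R$, and some $t$ independent of $b$, we have $\|\theta_t\|^2>3R$ with probability tending to 1 as $b\to\infty$.*

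Both propositions are proved in Appendix A.3.

**One Trained Layer.** With the hidden layer frozen, the problem is logistic regression. Gradient descent then fits separable features at every constant learning rate (Wu et al., 2023; 2024). In that model, large weights add no curvature. With both layers trained they do, and this is what allows instability to limit the norm.

## 6 Conclusion and Future Directions

We have shown that the two-datapoint instability of the rank-1 study acts as a regularizer in nonlinear networks of any width. Our theorem bounds the norm and the generalization gap. It does not assert that the test loss is optimal or that the sharpness reaches $2/\eta$.

Several questions remain. The threshold $b_0$ in our proof grows like a tower in $1/\delta$, and the factor $b^\delta$ may well be replaceable by a constant. We need one omitted datapoint to start the instability, so $b=N$ is not covered. ReLU networks with biases violate (A2), because a neuron can be active on very few points (Liang et al., 2025), and they probably require a weighted norm. Deeper networks are also open.

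## References

- *Understanding Edge of Stability in Rank-1 Linear Models for Binary Classification.* arXiv:2612.29835, 2026.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks. NeurIPS, 2024.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
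- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. ICLR, 2024.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Z. Ji, J. Li, M. Telgarsky. Early-stopped neural networks are consistent. NeurIPS, 2021.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv preprint, 2020.
- Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS, 2019.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality. NeurIPS, 2025.
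- D. Meltzer, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv preprint, 2023.
- R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: a view from function space. NeurIPS, 2021.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007, 2026.
- D. Qiao, Y.-X. Wang. Does flatness imply generalization for logistic loss in univariate two-layer ReLU network? arXiv:2512.01473, 2025.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks. NeurIPS, 2024.
- D. Richards, I. Kuzborskij. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
- S. Tarmoun, L. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent. arXiv:2611.17459, 2026.
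- J. Wu, V. Braverman, J. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss. COLT, 2024.
- L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## A Model Analysis

We first derive Theorem 4.3 from the statements in Sections 3 and 4, and then prove those statements.

### A.1 Proof of Theorem 4.3

Write $S_t=\|\theta_t\|^2$ and $\Phi_t=\Phi(\theta_t)$. By Claim 3.1, all iterates are admissible.

Apply Lemma 1.1 with $\rho=3R$ and $u=\ell$. Outside an event of probability $e^{-\ell}$, the first bound in (7) implies the second for large $b$. We also work on the event of Corollary 4.1.1, at a level chosen below. The total failure probability is at most $e^{-\ell}+e^{-c\ell}\le1/T$.

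Suppose that $t_1\le T$ is the first time with $S_{t_1}>3R$. Let $t_0<t_1$ be the last earlier time with $S_{t_0}\le R$. The iterates strictly between $t_0$ and $t_1$ lie in the shell. For $t<t_1$, (5) and (6) give

$$S_{t+1}\le S_t+\eta\Big(6-(4-\chi)\Phi_t+\chi\tfrac{1-\epsilon}{\epsilon}\Phi_{t+1}\Big).$$

Put $\mu=4-\chi/\epsilon$ and sum over $t_0\le t<t_1$:

$$S_{t_1}\le S_{t_0}+\eta\sum_{t=t_0}^{t_1-1}(6-\mu\Phi_t)+\frac{2\eta}{\epsilon}\Phi_{t_1}.$$

By (1) and (3), the last term is at most $S_{t_1}/3$. Hence

$$R<\eta\sum_{t=t_0}^{t_1-1}(6-\mu\Phi_t).\tag{8}$$

In each case we show that the right side is at most $O(\ell)$. This contradicts $R\ge b^\delta$.

**Case 1.** Here $3D\eta\le\epsilon-1/4$, so

$$\mu\ge\mu_0:=4-\frac1{\epsilon(5/4-\epsilon)}>0.$$

Use Corollary 4.1.1 at level $6/\mu_0$. Split the times strictly between $t_0$ and $t_1$ into windows of length $\ell$ and a shorter remainder. Each full window contributes at most zero to the sum in (8). The remainder and the time $t_0$ together contribute at most $6\ell$.

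**Case 2.** Here $t_1\le\tau_M$. For $t<t_1$, (R1) and $z_-\le\log(1+e^{-z})$ give $\Phi_t\le\hat L(\theta_t)+1$. So $\Phi_t$ sums to at most $(M+1)\ell$ over any $\ell$ or fewer consecutive times before $t_1$.

Use Corollary 4.1.1 at level $M+2$. No full window can lie strictly between $t_0$ and $t_1$, so $t_1-t_0\le\ell$. Since $-\mu\le2/\epsilon$, the sum in (8) is at most $\ell\,(6+2(M+1)/\epsilon)$. $\square$

### A.2 Supporting Lemmas

We start with the two claims. Lemma A.1 then controls changes of activation pattern, and is used to prove Lemmas 4.2 and 4.1.

*Proof of Claim 3.1.* Fix a neuron $(a,w)$ and let $z=\mathbb E_B[r_\theta\sigma'(w^Tx)x]$, so $\|z\|\le1$. The update is $a'=a-\eta w^Tz$ and $w'=w-\eta az$. Therefore

$$\|w'\|^2-a'^2=\|w\|^2-a^2+\eta^2\big(a^2\|z\|^2-(w^Tz)^2\big)\ge(1-\eta^2\|z\|^2)(\|w\|^2-a^2)\ge0.\qquad\square$$

*Proof of Claim 3.2.* We use the additive and relative Vapnik–Chervonenkis inequalities (see Boucheron et al., 2005, Sections 3 and 5). Fix a class of sets of finite VC dimension and a function $|\varphi|\le1$. For an independent sample of size $n$ and $u\ge1$, with probability at least $1-e^{-u}$, every set $A$ in the class satisfies

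$$|(\mathbb E_B-\mathbb E)\varphi\mathbf 1_A|\le C\sqrt{\frac{\log n+u}{n}},\qquad\mathbb P_B(A)\le2P(A)+C\,\frac{\log n+u}{n}.$$

Here $C$ depends only on the VC dimension. Take $n\ge b$ and $u=2\ell$.

Property (R1) follows from Lemma 1.1 with $\rho=1$, by homogeneity. Property (R3) is the relative inequality for slabs, combined with (A1). Property (R4) follows from (A3) and Hoeffding's inequality.

For (R2), write $v=(v_j^a,v_j^w)_j$ and $z_j=v_j^aw_j+a_jv_j^w$. Then

$$\langle J_\theta(x),v\rangle=\sum_j\sigma'(w_j^Tx)\,z_j^Tx,\qquad\sum_j\|z_j\|\le\|\theta\|\|v\|.$$

After expanding the square, it suffices to bound the deviation of the matrix $\mathbb E_B[\sigma'(w^Tx)\sigma'(\tilde w^Tx)xx^T]$ uniformly in $w,\tilde w$. Apply the additive inequality to each entry, using intersections of at most two halfspaces.

Thus, for large $b$, the sample is regular with probability at least $1-e^{-\ell}$. This applies to the training set. It also applies to a random batch, which is unconditionally an independent sample of size $b$. By Markov's inequality, the conditional failure probability of a batch exceeds $e^{-\ell/2}$ with probability at most $e^{-\ell/2}$. $\square$

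**Lemma A.1.** *Let $B$ be regular, $\theta$ admissible, and $\Delta$ arbitrary. For every function $\xi$ on $B$ with $|\xi|\le1$,*

$$\big\|\mathbb E_B[\xi\,(J_{\theta+\Delta}-J_\theta)]\big\|\le3D\|\Delta\|+\zeta\|\theta\|.\tag{9}$$

*Moreover,*

$$\mathbb E_B\big|f_{\theta+\Delta}-f_\theta-\langle J_\theta,\Delta\rangle\big|\le3D\|\Delta\|^2+\zeta\|\theta\|\|\Delta\|.\tag{10}$$

*Proof.* Write $\theta+\Delta=(\tilde a_j,\tilde w_j)_j$. Block $j$ of $J_{\theta+\Delta}-J_\theta$ equals

$$\Big(\sigma(\tilde w_j^Tx)-\sigma(w_j^Tx),\ (\tilde a_j-a_j)\sigma'(\tilde w_j^Tx)x\Big)+\Big(0,\ a_j\big(\sigma'(\tilde w_j^Tx)-\sigma'(w_j^Tx)\big)x\Big).$$

The first summands form a vector of norm at most $\|\Delta\|$. The second summand vanishes unless $|w_j^Tx|\le\|\tilde w_j-w_j\|$, and it also vanishes if $w_j=0$. By (R3) and $|a_j|\le\|w_j\|$, its batch mean against $\xi$ has norm at most $2D\|\tilde w_j-w_j\|+\zeta|a_j|$. Taking the Euclidean norm over $j$ and using $D\ge1$ gives (9).

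For (10), let $\xi$ be the sign of the expression inside the absolute value. The left side equals

$$\int_0^1\big\langle\mathbb E_B[\xi\,(J_{\theta+u\Delta}-J_\theta)],\Delta\big\rangle\,du,$$

and (9) applies. $\square$

*Proof of Lemma 4.2.* Write $r=r_\theta$. By (1), $\|g\|\le\|\theta\|$, so $\|\theta'\|^2=O(R)$. By (10) with $\Delta=-\eta g$,

$$\eta\|g\|^2=-\mathbb E_B[r\langle J_\theta,\Delta\rangle]\le\mathbb E_B[r(f_\theta-f_{\theta'})]+3D\eta^2\|g\|^2+\zeta\eta\|\theta\|^2.$$

Since $r=-y|r|$ and $|r|\le1$, we have $rf_\theta\le(yf_\theta)_-$ and $-rf_{\theta'}\le(yf_{\theta'})_+$. Now (R1) and (4) give (5), because $\beta R$ and $\zeta\eta R$ are $o(1)$.

For (6), put $z=yf_\theta$. Then $rf_\theta=z_--|z|s(-|z|)\ge z_--1/e$. By (1) and (R1),

$$\langle g,\theta\rangle=2\,\mathbb E_B[rf_\theta]\ge2(\Phi(\theta)-1).$$

Expanding $\|\theta-\eta g\|^2$ gives (6). $\square$

We now prove the central lemma.

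*Proof of Lemma 4.1.* Write $\theta=\theta_0$. We may assume $\Phi(\theta)\le M$. Define

$$K=\eta\|\theta\|^2\in[b^\delta,3b^\delta],\qquad\hat J=J_\theta/\|\theta\|,\qquad Q(v)=\mathbb E\langle\hat J,v\rangle^2 .$$

Then $\|\hat J\|\le1$, and $\sqrt Q$ is a seminorm bounded by the Euclidean norm.

Put $M'=M/\epsilon+1$. By (4) and (R1), any network with squared norm $O(R)$ and error mass at most $M$ satisfies

$$\mathbb E_B|f|\le M'\quad\text{on every regular sample }B.\tag{11}$$

**Step 1: a cell on which the gradients align.** Let $h(x)=(\sigma(w_j^Tx))_j$. By (A2), some point $x_*$ in a cell $U$ of positive mass satisfies $\|h(x_*)\|\ge\kappa\|W\|$. The map $h$ is $\|W\|$-Lipschitz and $h(0)=0$, so $\|x_*\|\ge\kappa$. For $x\in U$ it follows that

$$\|h(x)-h(x_*)\|\le\tfrac14\|h(x_*)\|,\qquad\|x-x_*\|\le\tfrac14\|x_*\|.$$

Thus, for $x,x'\in U$, we have $\langle h(x),h(x')\rangle\ge\frac7{16}\kappa^2\|W\|^2$ and $x^Tx'\ge0$. Since $\sigma'\ge0$ and $\|W\|^2\ge\|\theta\|^2/2$,

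$$\langle\hat J(x),\hat J(x')\rangle\ge\kappa^2/5\qquad(x,x'\in U).\tag{12}$$

**Step 2: two coupled runs.** Choose an ordered pair of distinct indices $(i,i')$ uniformly. Choose a uniform set $B^\circ$ of $b-1$ other indices, which is possible because $b\le N-1$. The run $\theta_t$ uses first batch $B^\circ\cup\{i\}$, and the run $\tilde\theta_t$ uses $B^\circ\cup\{i'\}$. The runs share all later batches. Each has the law of (2).

Let $\Lambda_0=4M'/(\pi_0\epsilon)$. Call the pair *conflicting* if

$$x_i,x_{i'}\in U,\qquad y_i=-1,\qquad y_{i'}=1,\qquad|f_\theta(x_i)|\le\Lambda_0.$$

By (11), at most a fraction $\pi_0\epsilon/4$ of the training set has $|f_\theta|>\Lambda_0$. By (R4), the pair is conflicting with probability at least $\pi_0^2\epsilon^2/8$.

Let $\mathcal E$ be the event that the pair is conflicting and that all $k+1$ batches used by the two runs in their first $k$ steps are regular. The training set is good, so

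$$\Pr[\mathcal E]\ge\pi_0^2\epsilon^2/8-(k+1)e^{-\ell/2}\ge2p_0.$$

It suffices to show that, on $\mathcal E$, at least one run has error mass above $M$ by time $k$. Suppose that neither does.

Each step at most doubles the norm, so all these iterates have squared norm $O(R)$. By (5), each step then has length $O(\sqrt\eta)$. Set $v_t=\|\theta\|(\tilde\theta_t-\theta_t)$. For $t\le k$,

$$\|\theta_t-\theta\|+\|\tilde\theta_t-\theta\|=O(\sqrt\eta)=o(\|\theta\|),\qquad\|v_t\|=O(\sqrt K).\tag{13}$$

We will find constants $c_1,\dots,c_k\in(0,1]$, depending only on $P$, $\alpha$ and $M$, such that

$$\|v_t\|\ge c_tK^t/b,\qquad Q(v_t)\ge c_t\|v_t\|^2.\tag{14}$$

Since $K^{k-1}\ge b$, the case $t=k$ gives $\|v_k\|\ge c_kK$. This contradicts (13).

**Step 3: the first step.** The residual at $i$ is positive and the residual at $i'$ is negative. Hence

$$v_1=\frac Kb\Big(|r_i|\,\hat J(x_i)+|r_{i'}|\,\hat J(x_{i'})\Big),\qquad|r_i|\ge s(-\Lambda_0).$$

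For $x\in U$, (12) gives

$$\langle\hat J(x),v_1\rangle\ge\frac{\kappa^2}{5}\,\frac Kb\,(|r_i|+|r_{i'}|)\ge\frac{\kappa^2}5\|v_1\|.$$

Thus $\|v_1\|\ge\kappa^2s(-\Lambda_0)K/(5b)$ and $Q(v_1)\ge\pi_0\kappa^4\|v_1\|^2/25$. This proves (14) for $t=1$.

**Step 4: the recursion.** Assume (14) for some $1\le t<k$. Write $v=v_t$, $\Delta=v/\|\theta\|$, $f=f_{\theta_t}$ and $\tilde f=f_{\tilde\theta_t}$. Let $r,\tilde r$ be the corresponding residuals and $B$ the common batch.

By the mean value theorem, $\tilde r-r=\psi\,(\tilde f-f)$ with $0<\psi\le1/4$. Moreover, $\psi\ge s'(\Lambda)$ wherever $|f|,|\tilde f|\le\Lambda$. Integrating the bound on $J$ in (1) along the segment from $\theta_t$ to $\tilde\theta_t$, and using (13), gives $|\tilde f-f|\le2\|v\|$ pointwise.

Apply (10) at $\theta_t$. Then apply (9) at $\theta$, with $\xi$ the sign of $\langle J_{\theta_t}-J_\theta,\Delta\rangle$. By (13), these give

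$$\mathbb E_B\big|\tilde f-f-\langle\hat J,v\rangle\big|\le\Big(3D\|\Delta\|+\zeta\|\theta_t\|+3D\|\theta_t-\theta\|+\zeta\|\theta\|\Big)\|\Delta\|=o(\|v\|).\tag{15}$$

The difference of the two batch gradients is

$$\mathbb E_B[(\tilde r-r)J_\theta]+\mathbb E_B[(\tilde r-r)(J_{\theta_t}-J_\theta)]+\mathbb E_B[\tilde r\,(J_{\tilde\theta_t}-J_{\theta_t})].$$

Define the positive semidefinite matrix $H=\mathbb E_B[\psi\hat J\hat J^T]$. After multiplication by $\eta\|\theta\|$, the three terms satisfy the following.

- The first equals $KHv+o(K\|v\|)$, by (15).
- The second is $o(K\|v\|)$, by (9), (13) and $|\tilde r-r|\le\|v\|$.
- The third has norm at most $3D\eta\|v\|+2\zeta K$, by (9).

By (14), $\|v\|\ge c_tb^{\delta-1}$, whereas $\zeta=O(b^{\delta/2-1})$. So the third term is also $o(K\|v\|)$. Since $K\to\infty$, the same is true of $v$ itself. We obtain

$$v_{t+1}=-K(Hv+e),\qquad\|e\|=o(\|v\|).\tag{16}$$

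**Step 5: the unstable direction survives.** Take $\Lambda=8M'/c_t$. By (11), the fraction of the batch on which $\max(|f|,|\tilde f|)>\Lambda$ is at most $c_t/4$. By (R2) and (14),

$$v^THv\ge s'(\Lambda)\big(c_t-\beta-c_t/4\big)\|v\|^2\ge\rho\|v\|^2,\qquad\rho:=s'(\Lambda)c_t/2.$$

Put $u=Hv$, so $\|u\|\ge\rho\|v\|$. Two applications of Cauchy–Schwarz give

$$\frac{u^THu}{\|u\|^2}=\frac{v^TH^3v}{v^TH^2v}\ge\frac{v^TH^2v}{v^THv}\ge\frac{v^THv}{\|v\|^2}\ge\rho.$$

Since $\psi\le1/4$, (R2) yields $Q(u)\ge(4\rho-\beta)\|u\|^2$.

The error in (16) is $o(\|u\|)$. For large $b$, it follows that $\|v_{t+1}\|\ge K\rho\|v\|/2$ and $Q(v_{t+1})\ge\rho\|v_{t+1}\|^2$. This proves (14) at time $t+1$, with $c_{t+1}=c_t\rho/2$. $\square$

*Proof of Corollary 4.1.1.* Condition on a good training set and on $\theta_0$. The probability that some batch up to time $T$ is irregular is at most $(T+1)e^{-\ell/2}$.

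Use Lemma 4.1 at level $M_1=4(k+1)M/p_0$. Fix a window of $\ell$ consecutive times, and take $n=\lfloor\ell/(k+1)\rfloor$ disjoint blocks of $k+1$ consecutive iterates inside it. Call a block *successful* if its first iterate is outside the shell or one of its iterates has error mass above $M_1$.

Conditionally on the past, each block is successful with probability at least $p_0$. By the Azuma–Hoeffding inequality, at least $p_0n/2$ blocks are successful, except with probability $e^{-p_0^2n/2}$. In that case, if the whole window lies in the shell, its total error mass is at least $M_1p_0n/2\ge M\ell$.

There are at most $T+1$ windows, and $\log T=o(\ell)$. A union bound and Claim 3.2 finish the proof. $\square$

### A.3 Proofs for Section 5

*Proof of Proposition 5.1.* Put $\omega=N^{-3}$ and $\lambda=1/(4\sqrt{\eta N})$. Let $e_i=x_i/\|x_i\|$, and let $u_i\perp x_i$ be a unit vector determined by $x_i$. By (A1), with probability at least $1-D/N$, we have $|u_i^Tx_j|>\omega$ for all $j\ne i$. In particular, every $\|x_j\|>\omega$.

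Initialize the output layer at $a_0=0$, with three hidden weights for each $i$:

$$\lambda(u_i+\omega e_i),\qquad\lambda(u_i-\omega e_i),\qquad\lambda u_i.$$

Then $\|W_0\|^2\le1/(4\eta)$. Output weights $(1,1,-2)$ on the $i$th triple give a function that vanishes at every $x_j$ with $j\ne i$ and is at least $\lambda(1-\alpha)\omega^2$ at $x_i$. So, for large $N$, some output layer $a^*$ with $\|a^*\|^2\le\eta N^{15}$ gives every datapoint margin $1+\log N$.

Let $T_1=N^{16}$. The gradients in $a$ and $W$ have norms at most $\|W\|$ and $\|a\|$, respectively. By induction, for $t\le T_1$,

$$\|W_t\|\le\eta^{-1/2},\qquad\|a_t\|\le T_1\sqrt\eta,\qquad\|W_t-W_0\|\le T_1^2\eta^{3/2}\le N^{-8}\eta^{-1/2}.$$

Thus $\|a^*\|\|W_t-W_0\|\le1$, and the network $(a^*,W_t)$ has loss at most $1/N$ on each datapoint.

Let $L_t$ be the batch loss at step $t$. Each $|r|$ is bounded both by 1 and by the loss of its example. The squared gradient in $a$ is therefore at most $L_t/\eta$. Convexity in $a$ gives

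$$\|a_{t+1}-a^*\|^2\le\|a_t-a^*\|^2-\eta L_t+2\eta/N.$$

Summing yields $T_1^{-1}\sum_{t<T_1}L_t\le3/N$. The conditional mean of $L_t$ is $\hat L(\theta_t)$, so Markov's inequality completes the proof. $\square$

*Proof of Proposition 5.2.* Put $\nu=1/2-\epsilon>1/4$. Choose $c\in(0,1/4)$ with $\nu(1-2c)>(1+c)/4$.

**The distribution.** Let $n$ be a large multiple of 4. Let $u_j$ be the unit vector at angle $\pi j/n$, for $0\le j<2n$. Draw $x$ uniformly from the arcs of the unit circle within angle $c\pi/n$ of these vectors. Put $y_*(x)=1$ on the even arcs and $y_*(x)=-1$ on the odd arcs, and flip this label with probability $\epsilon$. Then (A1)–(A3) hold with $D=1/(2c)$ and $\kappa=1/2$.

Let $F_+(x)$ and $F_-(x)$ be the averages of $\sigma(u_j^Tx)$ over odd and even $j$, respectively. If $x$ is at angle $\omega\in[0,\pi/n]$ from the nearest even $u_j$, summing the active neurons gives

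$$F_+(x)=\frac{\cos\omega}{n\sin(\pi/n)},\qquad F_-(x)=\frac{\cos(\pi/n-\omega)}{n\sin(\pi/n)}.$$

So $F_+-F_-$ is a positive multiple of $\sin(\pi/(2n)-\omega)$. Define

$$G=\mathbb EF_\pm,\qquad\Gamma=\max|F_+-F_-|,\qquad2\gamma=\mathbb E[y_*(F_+-F_-)].$$

Concavity of the sine gives $(1-2c)\Gamma\le2\gamma\le\Gamma$. As $n\to\infty$, we have $F_\pm\to1/\pi$ uniformly and $\Gamma\to0$. By reflection and rotation symmetry,

$$\mathbb E[\sigma'(u_j^Tx)x]=Gu_j,\qquad\mathbb E[y_*\sigma'(u_j^Tx)x]=(-1)^{j+1}\gamma u_j.\tag{17}$$

**A growing oscillation.** Set

$$\eta=(1+c)\Gamma/G^2,\qquad\lambda_\pm=1+\eta\nu\gamma\pm\eta G/2,\qquad q=\lambda_+/\lambda_-.$$

As $n\to\infty$, we have $\eta\to0$ and $(q-1)F_\pm/\Gamma\to1+c$ uniformly. Fix $n$ so large that $qF_+>F_-$ and $qF_->F_+$ on the whole circle.

Take odd neurons $A_+(1,u_j)/\sqrt n$ and even neurons $A_-(-1,u_j)/\sqrt n$, with $A_\pm>0$. Then $f=A_+^2F_+-A_-^2F_-$.

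Consider the population version of (2), with $s(f)$ replaced by $\mathbf 1\{f>0\}$. If $f>0$ everywhere, the mean residual at $x$ is $1/2-\nu y_*(x)$. By (17), the step preserves the form of the neurons and multiplies $(A_+,A_-)$ by $(\lambda_-,\lambda_+)$. If $f<0$ everywhere, the multipliers are $(\lambda_+,\lambda_-)$.

Start from $A_+^2/A_-^2=q$. This ratio alternates between $q$ and $1/q$, and $f$ alternates between being strictly positive and strictly negative. Every two steps, all weights are multiplied by

$$\lambda_+\lambda_-\ge1+2\eta\nu\gamma-\frac{\eta^2G^2}4\ge1+\eta\Gamma\Big(\nu(1-2c)-\frac{1+c}4\Big)>1.$$

The squared norm therefore grows by a factor of at least 4 in a fixed number of steps.

**Passing to the algorithm.** Scale this initialization so that $\|\theta_0\|^2=R$, and let $b\to\infty$ with $n$ and $\eta$ fixed. We claim that, for each fixed $t$, $\theta_t/\sqrt R$ converges in probability to the corresponding iterate above, started at unit norm.

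Suppose this holds at time $t$. The limiting function is bounded away from zero and $R\to\infty$, so the residuals converge uniformly to their limiting values. Since $J_\theta$ is homogeneous of degree one, (9) lets us replace $J_{\theta_t}/\sqrt R$ in the batch gradient by its value at the limit point, with error tending to zero in probability. The law of large numbers then gives the claim at time $t+1$. The proposition follows by induction. $\square$
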